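# The Strength of Inequalities with a Unique Lifting

Claude

*Autonomous unpublished manuscript*

The inequality of a maximal lattice-free convex set is easiest to use when it has a unique minimal lifting. We show that, for every $n\geqslant 3$, all such inequalities together fail to approximate $n$-row corner relaxations within a constant factor. They can also fail to reach the mixed-integer hull of a rational polytope with $n$ integer variables in finitely many rounds. Both statements remain true if the rows may first be combined into as many as $\gamma n^2$ rows, where $\gamma>0$ is an absolute constant. For rational corner relaxations with continuous nonbasic variables and fixed $n\geqslant3$, the worst-case ratio with $n$ rows is of the order of the denominator of the fractional point, and $n^{O(n)}$ combined rows close the gap.

*Subject classifications:* integer programming: cutting planes, lifting, lattice-free convex sets.

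## 1. Introduction

A common way to derive a cut from several rows of a simplex tableau is to fix the coefficients of the continuous variables first and to lift the integer variables afterwards. Conforti, Cornuéjols, and Zambelli (2011) gave a geometric description of this step and exhibited families of inequalities for which its outcome is unique. Many more families have been found since. We ask how much can be gained by enlarging the list, and we answer with bounds that hold for all inequalities with a unique lifting at once.

We work with the corner relaxation, in which the basic variables are integer and unrestricted in sign. Given $f\in\mathbb R^n\setminus\mathbb Z^n$ and finite sets $J,J'$, it reads

$$x=f+\sum_{j\in J}r^js_j+\sum_{j\in J'}d^jy_j,\qquad x\in\mathbb Z^n,\quad s\in\mathbb R_+^J,\quad y\in\mathbb Z_+^{J'}.\tag{1}$$

A full-dimensional closed convex set is *lattice-free* if it has no integer point in its interior. Let $B$ be a maximal lattice-free set with $f\in\operatorname{int}B$, and let $\psi$ be the gauge of $B-f$. A function $\pi$ is a *lifting* of $\psi$ if $\sum\psi(r^j)s_j+\sum\pi(d^j)y_j\geqslant1$ is valid for (1) for every choice of the columns. One lifting, which goes back to Balas and Jeroslow (1980), is

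$$\varphi(d)=\min_{w\in\mathbb Z^n}\psi(d+w).$$

Conforti et al. (2011) study the smallest valid coefficient $\pi_l(d)$ of a single integer variable with column $d$. Their Theorem 4 amounts to the formula

$$\pi_l(d)=\sup_{k=1,2,\dots}\frac{1-\varphi(-f-kd)}{k}.\tag{2}$$

Every lifting is at least $\pi_l$. So if $\pi_l$ is itself a lifting, it is the only pointwise minimal one.

We call $B$ a *unique-lifting set* if, for some $f\in\operatorname{int}B$, the gauge has exactly one minimal lifting. That lifting is then $\pi_l=\varphi$ (Basu et al. 2013), and the choice of $f$ is immaterial (Averkov and Basu 2015). Examples are splits, maximal lattice-free triangles with at least four integer points (Dey and Wolsey 2010), the simplex $\operatorname{conv}\{0,ne_1,\dots,ne_n\}$ (Conforti et al. 2011), and the coproducts and limits of Averkov and Basu (2015) and Basu and Paat (2015).

We allow the rows to be combined before a cut is derived. Let $\mathcal U_N$ consist of all pairs $(T,B)$, where $T$ is an integer matrix with $n$ columns and at most $N$ rows, and $B$ is a unique-lifting set, bounded or not, in the space of $Tx$. If $Tf\in\operatorname{int}B$, the functions $\psi,\pi_l$ of $B$ at $Tf$ give the valid inequality

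$$\sum_{j\in J}\psi(Tr^j)s_j+\sum_{j\in J'}\pi_l(Td^j)y_j\geqslant1.\tag{3}$$

The usual setting is $N=n$ with $T$ the identity.

We measure strength in two ways. First, take a feasible rational instance of (1) with $J'=\varnothing$. Let $\mathrm{opt}$ be the minimum of $\sum s_j$ over (1), and let $\mathrm{opt}_N$ be its infimum over the $s\geqslant0$ that satisfy all inequalities (3) from $\mathcal U_N$. Other positive rational objectives reduce to this one by scaling the columns. Let $\rho(n,N,q)$ be the supremum of $\mathrm{opt}/\mathrm{opt}_N$ over all such instances with $qf\in\mathbb Z^n$.

Second, for a convex set $P\subseteq\mathbb R^n\times\mathbb R$ whose first $n$ variables are integer, one *round* replaces $P$ by

$$\bigcap_{(T,B)\in\mathcal U_N}\operatorname{conv}\{(x,t)\in P\mid Tx\notin\operatorname{int}B\}.\tag{4}$$

Lifted cuts are accounted for in (4), because replacing a column $Td^j$ by $Td^j+w^j$ adds an integer variable to the rows and so only changes $T$.

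For $n=N=2$, unique-lifting sets do well on both counts. Awate et al. (2015) show that Type 2 triangles alone give $\rho(2,2,q)\leqslant 3/2$. By Del Pia and Weismantel (2012), splits and unimodular copies of $\operatorname{conv}\{0,2e_1,2e_2\}$ yield the mixed-integer hull of a rational polyhedron in finitely many rounds.

For general $n$, Averkov, Basu, and Paat (2018) prove that lattice-free polyhedra with at most $i$ facets give a constant-factor approximation if and only if $i>2^{n-1}$. This does not decide the matter for unique-lifting sets, which can have $2^n$ facets. The closest result is that of Basu and Sankaranarayanan (2019), who use generalized cross-polyhedra to obtain, in our notation, $\rho(n,n,q)=O(q^{n-1})$ for fixed $n$. Our main theorem shows that no family of unique-lifting sets can remove the dependence on $q$, even with quadratically many rows.

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that the following hold whenever $n\geqslant3$ and $1\leqslant N\leqslant\max\{n,\gamma n^2\}$.*

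(i) *$\rho(n,N,q)\geqslant q/C_n$ for every integer $q\geqslant2$, where $C_n$ depends only on $n$.*

(ii) *There is a rational polytope $P\subset\mathbb R^n\times\mathbb R$ for which no finite number of rounds* (4) *yields $\operatorname{conv}(P\cap(\mathbb Z^n\times\mathbb R))$.*

For $n=N=3$, an unbounded ratio also occurs in a pure integer program with three nonbasic variables, which we write down in §3.1. The next theorem shows that the order in $q$ is exact for $N\geqslant n$, and that some bound on $N$ is needed in Theorem 1(i).

**Theorem 2.** (i) *$\rho(n,n,q)\leqslant C'_nq$ for every integer $q\geqslant 2$, where $C'_n$ depends only on $n$.*

(ii) *There is $N=n^{O(n)}$ such that $\rho(n,N,q)=1$ for every integer $q\geqslant 2$.*

Thus the number of rows needed for a ratio independent of $q$ lies between $\Omega(n^2)$ and $n^{O(n)}$. We do not determine it more closely, and we do not treat sign constraints on the basic variables.

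In §2 we derive a covering property from (2) and reduce Theorem 1 to finding polytopes that fit in no unique-lifting set. In §3 we construct such polytopes and prove Theorem 2.

## 2. Lifting and Obstacles

The lower bounds use only the following property of unique-lifting sets. It reflects the symmetry condition for minimal functions (Johnson 1974), but we prove it directly from (2).

**Theorem 3.** *Let $B\subset\mathbb R^N$ be a unique-lifting set. For every $x\in\mathbb R^N$, at least one of $x$ and $-x$ belongs to $\frac12B+\mathbb Z^N$. In particular, $B$ contains an integer point from every residue class modulo* 2.

*Proof.* Choose $f\in\operatorname{int}B$ for which the minimal lifting $\pi$ is unique. For any $d$, the function equal to $\pi_l(d)$ at $d$ and to $\psi$ elsewhere is a lifting. Every lifting lies above a minimal one (Basu and Paat 2015, Proposition A.2), so $\pi(d)\leqslant\pi_l(d)$. Hence $\pi_l=\pi$ is a lifting.

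The set $B$ is the sum of a polytope and a proper rational subspace $L$ (Lovász 1989). Therefore the minimum defining $\varphi$ is attained, and $\varphi$ is continuous, nonnegative, and zero only on the nowhere dense set $\mathbb Z^N+L$. Moreover, $x\in\frac12B+\mathbb Z^N$ if and only if $\varphi(x-f/2)\leqslant\frac12$.

Put $d^\pm=\pm x-f/2$, and suppose that $\varphi(d^+)$ and $\varphi(d^-)$ both exceed $\frac12$. After a small perturbation of $x$ we may assume $2x\notin\mathbb Z^N+L$. Since

$$-f-d^\pm=d^\mp,\qquad -f-2d^\pm=\mp2x,$$

the terms $k=1$ and $k=2$ in (2) are smaller than $\frac12$ for $d=d^\pm$. All other terms are at most $\frac13$. Thus $\pi_l(d^+)+\pi_l(d^-)<1$. But $f+d^++d^-=0$ is an integer point, so $\pi_l$ is not a lifting, a contradiction.

For the last statement, take $x=c/2$ with $c\in\mathbb Z^N$. □

**Example.** The maximal lattice-free triangle

$$Q=\{x\in\mathbb R^2\mid x_2-x_1\leqslant1,\ \ x_1+2x_2\geqslant0,\ \ 2x_1+x_2\leqslant2\}$$

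contains exactly three integer points, $(0,0)$, $(1,0)$, and $(0,1)$. It misses the class of $(1,1)$, so it is not a unique-lifting set, in agreement with Dey and Wolsey (2010).

We call a polytope $K$ an *$N$-obstacle* if there is no $(T,B)\in\mathcal U_N$ with $TK\subseteq\operatorname{int}B$. Here $T$ has one column for each coordinate of the space of $K$. Any polytope containing an $N$-obstacle is an $N$-obstacle. So is $K\times\{w\}$ for an $N$-obstacle $K$ and an integer vector $w$, because integer translates of unique-lifting sets are unique-lifting sets.

The next two lemmas turn obstacles into hard instances. The first uses a flat cone, as in Averkov et al. (2018). The second follows the infinite-rank argument of Cook, Kannan, and Schrijver (1990).

**Lemma 4.** *Let $K=\operatorname{conv}\{v^j\mid j\in J\}\subset\mathbb R^{n-1}$ be a full-dimensional polytope without integer points, with all $v^j$ rational. For an integer $q\geqslant2$, consider* (1) *with $J'=\varnothing$ and*

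$$f=(0,1/q),\qquad r^j=(v^j,-1/q),\quad j\in J.$$

*Then $q+1\leqslant\mathrm{opt}<\infty$. If $\theta>0$ and*

$$C_\theta=\operatorname{conv}(\{f\}\cup\{f+\theta r^j\mid j\in J\})$$

*is an $N$-obstacle, then $s=(\theta,\dots,\theta)$ satisfies every inequality* (3) *from $\mathcal U_N$. In particular, $\mathrm{opt}_N\leqslant\theta|J|$.*

*Proof.* The points $f+\sum r^js_j$ with $s\geqslant0$ and $\sum s_j=\sigma$ form the set $\sigma K\times\{(1-\sigma)/q\}$. The last coordinate is an integer only for $\sigma\in\{1,q+1,2q+1,\dots\}$. There is no integer point for $\sigma=1$, and there is one for all large $\sigma$ in this list.

Let $(T,B)\in\mathcal U_N$ with $Tf\in\operatorname{int}B$. Since $C_\theta$ is an obstacle, $T(f+\theta r^j)\notin\operatorname{int}B$ for some $j$. This means $\theta\psi(Tr^j)\geqslant1$, and the other terms of (3) are nonnegative. □

**Lemma 5.** *Let $Q\subset\mathbb R^n$ be a lattice-free polytope with integer vertices whose interior contains an $N$-obstacle $K$. Then the conclusion of Theorem* 1(ii) *holds for $n$ and $N$.*

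*Proof.* Fix a rational $\bar x\in\operatorname{int}Q$, and let $P_h=\operatorname{conv}((Q\times\{0\})\cup\{(\bar x,h)\})$ for $h>0$. A point $(x,t)\in P_1$ with $t>0$ has $x\in\operatorname{int}Q$. Hence $t=0$ on the mixed-integer hull of $P_1$.

By compactness there is $\delta\in(0,1)$ such that every $v\in K$ satisfies

$$v\in\delta\bar x+(1-\delta)Q,\qquad \bar x\in\delta v+(1-\delta)Q.$$

Given $(T,B)\in\mathcal U_N$, choose $v\in K$ with $Tv\notin\operatorname{int}B$. By the first inclusion, $(v,\delta h)$ belongs to $\{(x,t)\in P_h\mid Tx\notin\operatorname{int}B\}$. So do the vertices of $Q\times\{0\}$, because they are integer. By the second inclusion, the convex hull of this set contains $P_{\delta^2h}$.

Since $\delta$ does not depend on $(T,B)$, the point $(\bar x,\delta^{2i})$ survives $i$ rounds applied to $P_1$. □

## 3. Applications

We prove Theorem 1 for $N\leqslant n$ in §3.1 and for $N\leqslant\gamma n^2$ in §3.2. Theorem 2 is proved in §3.3.

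### 3.1. Missing Residue Classes

We say that a lattice-free polytope $Q\subset\mathbb R^m$ *excludes* $c\in\mathbb Z^m$ if

(a) $\operatorname{int}(2Q)$ contains an integer point from every nonzero class modulo 2;

(b) $\operatorname{int}(3Q)$ contains an integer point from each of the $2^m$ classes modulo 4 that reduce to $c$ modulo 2;

(c) $Q$ contains two integer points that differ modulo 2.

Choose one point $a$ for each class in (a) and one point $a'$ for each class in (b). A *core* of $Q$ is a full-dimensional rational polytope $K\subset\operatorname{int}Q$ containing all the points $a/2$ and $a'/3$. A core has no integer points.

**Example (Continued).** The triangle $Q$ excludes $(1,1)$. Indeed, $\operatorname{int}(2Q)$ contains $(1,0)$, $(0,1)$, $(1,1)$, and $\operatorname{int}(3Q)$ contains $(1,1)$, $(3,-1)$, $(1,3)$, $(-1,1)$. A core is

$$K=\operatorname{conv}\{(1,-\tfrac13),\ (\tfrac13,1),\ (-\tfrac13,\tfrac13)\},$$

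the set of points with slack at least $\frac13$ in each inequality of $Q$.

**Lemma 6.** *For every $m\geqslant3$, some lattice-free polytope in $\mathbb R^m$ with integer vertices excludes a vector.*

*Proof.* For $m=3$ we use a tetrahedron from the list of Averkov, Wagner, and Weismantel (2011), namely $Q=\operatorname{conv}\{0,(1,0,0),(2,4,0),(3,0,4)\}$. For $\alpha>0$, the interior of $\alpha Q$ is given by

$$x_2>0,\qquad x_3>0,\qquad 2x_2+3x_3<4x_1<4\alpha+x_2+2x_3.$$

For $\alpha=1$ the four slacks sum to 4. At an interior integer point they would all equal 1, giving $4x_1=6$. So $Q$ is lattice-free. Condition (a) is witnessed by

$$(2,1,1),\ (3,1,2),\ (2,2,1),\ (3,2,2),\ (3,1,3),\ (4,1,4),\ (3,4,1),$$

and condition (b), with $c=(1,1,1)$, by

$$(3,1,1),\ (3,1,3),\ (3,3,1),\ (5,3,3),\ (5,1,5),\ (5,5,3),\ (5,7,1),\ (7,3,7).$$

The first two vertices give (c).

Now suppose that $Q\subset\mathbb R^m$ has integer vertices and excludes $c$, and let $v,v'$ be as in (c). Put

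$$Q'=\{(x,t)\mid -1\leqslant t\leqslant1,\ x\in(1-t)Q\}.$$

This pyramid has integer vertices, is lattice-free, and satisfies (c). For $|t|<\alpha$, the section of $\operatorname{int}(\alpha Q')$ at level $t$ is $\operatorname{int}((\alpha-t)Q)$.

For (a), use the levels $0$ and $-1$. The section at $-1$ contains $\operatorname{int}(2Q)+v$ and $\operatorname{int}(2Q)+v'$, which together meet all classes modulo 2. For (b), use the levels $0$ and $-2$, where the section at $-2$ contains $\operatorname{int}(3Q)+2v$. Thus $Q'$ excludes $(c,0)$. □

**Lemma 7.** *Let $Q\subset\mathbb R^m$ exclude $c$, and let $K$ be a core of $Q$.*

(i) *$K$ is an $m$-obstacle.*

(ii) *If $G$ is a translate of $[0,2]^m$ and $h\in\mathbb R$, then $C=\operatorname{conv}((K\times\{0\})\cup(G\times\{h\}))$ is an $(m+1)$-obstacle.*

*Proof.* Let $T$ be an integer matrix and $B$ a unique-lifting set with $TK\subseteq\operatorname{int}B$. By Theorem 3, $B$ contains an integer point $z\equiv Tc\pmod 2$.

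**Claim.** *$T$ has rank $m$, and $z\notin T\mathbb R^m$.*

If $T$ were not injective modulo 2, then (a) would give an integer $a\in2K$ with $Ta\equiv0\pmod2$. Then $T(a/2)$ would be an integer point of $\operatorname{int}B$. Hence some $m\times m$ minor $\Delta$ of $T$ is odd.

Suppose $z=T\xi$. By Cramer's rule $b=\Delta^2\xi$ is an integer vector, and $Tb=\Delta^2z\equiv z\pmod4$. Injectivity modulo 2 gives $b\equiv c\pmod2$. By (b), there is an integer $a'\in3K$ with $a'\equiv-b\pmod4$. Then

$$\tfrac14(z+Ta')=\tfrac14z+\tfrac34T(a'/3)$$

is an integer point of $\operatorname{int}B$. This contradiction proves the claim.

The claim shows that $T$ has more than $m$ rows, which is (i).

For (ii), suppose that an integer matrix $(T\ \ t)$ with at most $m+1$ rows maps $C$ into $\operatorname{int}B$. By (i) it has exactly $m+1$ rows. Let $u$ be a primitive integer row vector with $uT=0$, with its sign chosen so that $\ell=h\,ut\geqslant0$. The integer $uz$ is even, and it is nonzero by the claim.

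For $i\in\mathbb Z$, the hyperplane $\{y\mid uy=i\}$ contains an integer translate of $T\mathbb Z^m$. Every translate of $T[0,1]^m$ in this hyperplane therefore contains an integer point. Consequently,

$$\operatorname{int}B\text{ contains no translate of }T[0,1]^m\text{ on which }u\text{ has an integer value.}\tag{5}$$

For each $\lambda\in[\frac12,1]$, the section of $C$ at height $\lambda h$ contains a translate of $[0,1]^m$, and $u$ has the value $\lambda\ell$ on its image. By (5), the interval $[\ell/2,\ell]$ contains no integer. Hence $0<\ell<1$.

Let $i=1$ if $uz\geqslant2$, and $i=0$ if $uz\leqslant-2$. In both cases $\lambda=(uz-i)/(uz-\ell)$ lies in $(\frac12,1)$. The set $(1-\lambda)z+\lambda(TG+ht)$ lies in $\operatorname{int}B$ and contains a translate of $T[0,1]^m$. The value of $u$ on it is $i$, contradicting (5). □

*Proof of Theorem* 1 *for $N\leqslant n$.* For (i), let $K\subset\mathbb R^{n-1}$ be a core, taken from the example if $n=3$ and from Lemma 6 otherwise. Choose $\theta\geqslant1$ such that $\theta K$ contains a translate of $[0,2]^{n-1}$. The polytope $C_\theta$ of Lemma 4 contains $K\times\{0\}$ and $\theta K\times\{(1-\theta)/q\}$, so it is an $n$-obstacle by Lemma 7(ii). Hence $\rho(n,N,q)\geqslant(q+1)/(\theta|J|)$, and $\theta|J|$ depends only on $n$.

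Part (ii) follows from Lemmas 5, 6, and 7(i) with $m=n$. □

**Example (Continued).** Since $4K\supseteq[0,2]\times[\frac23,\frac83]$, we may take $\theta=4$. Substituting $y=6s$ in the instance of Lemma 4 and requiring $y$ to be integer gives

$$\begin{aligned}
x_1&=\tfrac1{18}(3y_1+y_2-y_3),\\
x_2&=\tfrac1{18}(-y_1+3y_2+y_3),\\
x_3&=\tfrac1q-\tfrac1{6q}(y_1+y_2+y_3),\qquad x\in\mathbb Z^3,\ y\in\mathbb Z^3_+.
\end{aligned}$$

Every solution has $y_1+y_2+y_3\geqslant6(q+1)$. We claim that, whatever $q$ is, *the point $y=(24,24,24)$ satisfies every lifted inequality* (3) *from $\mathcal U_3$.*

Put $\sigma=1-qx_3$. Solving the rows for $y$ gives

$$y_1=2\sigma+3x_1-3x_2,\qquad y_2=-\sigma+3x_1+6x_2,\qquad y_3=5\sigma-6x_1-3x_2.$$

Thus $y=Ex+g$ with $E$ and $g$ integer, where $Ef=-g$ and $Ed^j=e_j$. Given $(T,B)$, write $\pi_l(Td^j)=\psi(Td^j+w^j)$ with $w^j$ integer, and let $W$ have columns $w^j$. The lifted inequality of $(T,B)$ is then the inequality that $(T+WE,\,B-Wg)$ yields when $y$ is treated as continuous. The claim follows from Lemma 4.

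### 3.2. Quadratically Many Rows

We now construct a $(k^2-1)$-obstacle in dimension $O(k)$. The pigeonhole step in the proof is a version modulo $p$ of the midpoint argument of Lubin, Vielma, and Zadik (2022). The two families of patterns below are in the spirit of the certificate separations of Balodis et al. (2021, Puzzle II); see Pabbaraju (2026) for separations without logarithmic losses. The encoding of polynomials by Taylor coefficients is that of Rosenbloom and Tsfasman (1997).

Let $k\geqslant2$, let $p$ be a prime with $k<p\leqslant2k$, and put

$$\eta=\frac1{p+1},\qquad I_0=[0,\eta],\qquad I_1=\Big[\frac1p,\ 1-\frac1p+\eta\Big].$$

A *position* is a triple $(i,j,t)$ with $1\leqslant i,j\leqslant k$ and $1\leqslant t\leqslant2k$. We identify the positions with the numbers $\nu=1,\dots,M$, where $M=2k^3$. A real number $\xi$ is *low* at $\nu$ if $p^{2\nu}\xi\in I_0+\mathbb Z$, and *high* at $\nu$ if $p^{2\nu}\xi\in I_1+\mathbb Z$. It cannot be both.

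Let $t_1,\dots,t_k$ be nonnegative integers with sum at most $k-1$.

- The *row pattern* $(i;t_1,\dots,t_k)$ requires, for every $j$, that $\xi$ be low at $(i,j,t)$ for $t\leqslant2t_j$ and high at $(i,j,2t_j+1)$.
- The *column pattern* $(j;t_1,\dots,t_k)$ requires, for every $i$, that $\xi$ be low at $(i,j,t)$ for $t\leqslant2t_i+1$ and high at $(i,j,2t_i+2)$.

Let $A$ be the set of $\xi\in[0,\eta]$ that match some row pattern, and $A'$ the set of those that match some column pattern. These sets are disjoint. Indeed, the first $t$ for which $\xi$ is not low at $(i,j,t)$ is odd under a pattern for row $i$, and even under a pattern for column $j$.

There are $k\binom{2k-1}{k}\leqslant2^{3k}$ patterns of each kind. Each has fewer than $4k$ requirements, and we repeat one to make it exactly $4k$. For a row pattern $\tau$ with requirements $p^{2\nu_a}\xi\in I_{\varepsilon_a}+\mathbb Z$, $a=1,\dots,4k$, let

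$$P_\tau=\{(\xi,w)\in[0,\eta]\times\mathbb R^{4k}\mid p^{2\nu_a}\xi-w_a\in I_{\varepsilon_a},\ a=1,\dots,4k\}.$$

Give the row patterns distinct labels $u^\tau\in\{0,1\}^{3k}$, and let $P$ be the convex hull of the sets $P_\tau\times\{u^\tau\}$. A point of $P$ whose last $3k$ coordinates are integer lies in one of these sets. Hence

$$\xi\in A\iff(\xi,z)\in P\text{ for some }z\in\mathbb Z^{7k}.$$

Define $P'$ from the column patterns in the same way. Finally, define $K\subset\mathbb R^{14k+2}$ by

$$\tfrac12K=\operatorname{conv}\Big(\{(\xi,z,0,\tfrac14)\mid(\xi,z)\in P\}\cup\{(-\xi',0,z',-\tfrac14)\mid(\xi',z')\in P'\}\Big).$$

With $x(\xi)=(\xi,0,0,\frac14)$ and $m=14k+2$, we have

$$x(\xi)\in\tfrac12K+\mathbb Z^m\ \text{ for }\xi\in A,\qquad -x(\xi)\in\tfrac12K+\mathbb Z^m\ \text{ for }\xi\in A'.\tag{6}$$

**Lemma 8.** *The polytope $K$ contains no integer point and is a $(k^2-1)$-obstacle.*

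*Proof.* The last coordinate ranges over $[-\frac12,\frac12]$ on $K$. An integer point of $K$ would therefore have the form $(\xi-\xi',z,z',0)$ with $(\xi,z)\in P$ and $(\xi',z')\in P'$. Then $\xi\in A$, $\xi'\in A'$, and $\xi=\xi'$ because $|\xi-\xi'|<1$. This is impossible.

Let $g=(g_1,\dots,g_k)$ and $h=(h_1,\dots,h_k)$ be tuples of polynomials of degree less than $k$ over the field $\mathbb F_p$. There are $p^{k^2}$ choices for each tuple. Define a word $e\in\{0,\dots,p-1\}^M$ as follows, for $0\leqslant t<k$:

- its entry at $(i,j,2t+1)$ is the coefficient of $X^t$ in $g_i(X+j)$;
- its entry at $(i,j,2t+2)$ is the coefficient of $X^t$ in $h_j(X+i)$.

Put $\xi(g,h)=\sum_\nu e_\nu p^{-2\nu}$. Since $(p-1)\sum_{\nu\geqslant1}p^{-2\nu}=\eta$, we have $\xi(g,h)\in[0,\eta]$ and

$$p^{2\nu}\xi(g,h)\in e_\nu+p\mathbb Z+[0,\eta].$$

Take two pairs $(g,h)$ and $(g',h')$, with words $e$ and $e'$, and let

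$$\bar\xi=\Big(1-\frac1p\Big)\xi(g,h)+\frac1p\,\xi(g',h').$$

Then $\bar\xi\in[0,\eta]$ and $p^{2\nu}\bar\xi\in(e'_\nu-e_\nu)/p+\mathbb Z+[0,\eta]$. So $\bar\xi$ is low where the words agree and high where they differ.

Suppose $h=h'$ and $g_i\neq g'_i$ for some $i$. Let $t_j$ be the multiplicity of $j$ as a root of $g_i-g_i'$. The elements $1,\dots,k$ are distinct in $\mathbb F_p$, so $\sum t_j\leqslant k-1$, and $\bar\xi$ matches the row pattern $(i;t_1,\dots,t_k)$. The same reasoning applies to columns. Thus

$$\bar\xi\in A\ \text{ if }g\ne g',\ h=h';\qquad\bar\xi\in A'\ \text{ if }g=g',\ h\neq h'.\tag{7}$$

Now suppose that $TK\subseteq\operatorname{int}B$ for an integer matrix $T$ and a unique-lifting set $B\subset\mathbb R^N$ with $N<k^2$. By Theorem 3, each pair $(g,h)$ has a sign and a vector $w(g,h)\in\mathbb Z^N$ such that

$$\pm Tx(\xi(g,h))+w(g,h)\in\tfrac12B.$$

Assume first that at least half of the pairs have the sign $+$. Then for some $g$, at least $p^{k^2}/2>p^N$ tuples $h$ have this sign. Two of them, $h\neq h'$, satisfy $w(g,h)\equiv w(g,h')\pmod p$. The vector

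$$\bar w=\Big(1-\frac1p\Big)w(g,h)+\frac1p\,w(g,h')$$

is integer, and $Tx(\bar\xi)+\bar w\in\frac12B$ by convexity. By (7) and (6), there is an integer vector $v$ with $-x(\bar\xi)+v\in\frac12K$. Applying $T$ and adding, we obtain

$$\bar w+Tv\in\tfrac12B+\tfrac12TK\subseteq\operatorname{int}B,$$

although $B$ is lattice-free.

If at least half of the pairs have the sign $-$, fix $h$ and vary $g$ instead. Then $-Tx(\bar\xi)+\bar w\in\frac12B$ and $\bar\xi\in A$, and (6) gives the same contradiction. □

To apply Lemma 5 we place $K$ inside an integral polytope, using the Sylvester sequence as in Zaks, Perles, and Wills (1982).

**Lemma 9.** *For all sufficiently large $k$, there is a lattice-free polytope in $\mathbb R^{15k+2}$ with integer vertices whose interior contains a $(k^2-1)$-obstacle.*

*Proof.* The coordinates of the vertices of $K$ are multiples of $1/(2p(p+1))$, of absolute value at most $2p^{2M}$. So each vertex has encoding size polynomial in $k$. It follows that $K$ is described by inequalities with integer coefficients, each of encoding size polynomial in $k$ (Schrijver 1986, Theorem 10.2). An integer point violates one of them by at least 1. Its $\ell_\infty$-distance from $K$ is therefore at least $2^{-k^{O(1)}}$.

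Let $a_1=2$, $a_{i+1}=a_1\cdots a_i+1$, and $D=a_1\cdots a_k$. Then $\sum_{i=1}^k1/a_i=1-1/D$ and $D\geqslant2^{2^{k-1}}$. Let $\tilde K$ be the convex hull of the points of $D^{-1}\mathbb Z^m$ at $\ell_\infty$-distance at most $1/D$ from $K$. We have $K\subset\operatorname{int}\tilde K$, and for large $k$ the polytope $\tilde K$ has no integer point. Define

$$Q=\Big\{(x,y)\in\mathbb R^m\times\mathbb R^k_+\ \Big|\ \sum_i\frac{y_i}{a_i}\leqslant1,\ \ x\in D\Big(1-\sum_i\frac{y_i}{a_i}\Big)\tilde K\Big\}.$$

This is the convex hull of $D\tilde K\times\{0\}$ and the points $(0,a_ie_i)$, so its vertices are integer.

An integer point $(x,y)\in\operatorname{int}Q$ would have all $y_i\geqslant1$ and $\sum y_i/a_i<1$. Since $a_i\leqslant D$, this forces $y=(1,\dots,1)$, and then $x\in\tilde K$. Hence $Q$ is lattice-free. Its interior contains the obstacle $K\times\{(1,\dots,1)\}$. □

*Proof of Theorem* 1, *completed.* Let $k=\lfloor(n-2)/15\rfloor$. Choose $n_0$ such that, for $n\geqslant n_0$, Lemma 9 applies and $k^2-1\geqslant n^2/300$. Set $\gamma=\min\{1/300,1/n_0\}$. For $n<n_0$ we have $\gamma n^2\leqslant n$. In view of §3.1, we may thus assume $n\geqslant n_0$ and $N\leqslant k^2-1$.

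For (i), pad $K$ with zero coordinates to place it in $\mathbb R^{n-1}$. Enlarge it slightly to a full-dimensional rational polytope without integer points. This polytope is an $N$-obstacle and depends only on $n$. Lemma 4 applies to it with $\theta=1$.

For (ii), apply Lemma 5 to $Q\times[-1,1]^{n-15k-2}$, where $Q$ is given by Lemma 9. □

### 3.3. Triangular Simplices

Both parts of Theorem 2 use sets of the form

$$B=\Big\{y\in\mathbb R^N\ \Big|\ y_j\leqslant1+\sum_{i<j}\lambda_{ji}y_i\ \ (j=1,\dots,N),\quad\sum_{i=1}^N\mu_iy_i\geqslant0\Big\}\tag{8}$$

with real coefficients. For $\lambda=0$ and $\mu=(1,\dots,1)$, this is a unimodular copy of the simplex of Conforti et al. (2011). The next lemma is close to the pyramid constructions of Averkov and Basu (2015).

**Lemma 10.** *If the set $B$ in* (8) *is bounded and lattice-free, then it is a unique-lifting set.*

*Proof.* Let $x\in\mathbb R^N$ and $t\in(0,1)$. Choosing one coordinate at a time, we find $y\in x+\mathbb Z^N$ with

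$$t-1\leqslant y_j-\sum_{i<j}\lambda_{ji}y_i\leqslant t,\qquad j=1,\dots,N.$$

According to the sign of $\sum\mu_iy_i$, either $y\in tB$ or $-y\in(1-t)B$.

Fix $f\in\operatorname{int}B$, define $\psi$ and $\varphi$ as in §1, and take $x=d+tf$. We obtain that $\varphi(d)\leqslant t$ or $\varphi(-f-d)\leqslant1-t$, for every $t\in(0,1)$. This gives

$$\varphi(d)+\varphi(-f-d)\leqslant1$$

whenever both terms are positive, and hence for all $d$ by continuity.

Let $B'\supseteq B$ be a maximal lattice-free set, with gauge $\psi'\leqslant\psi$ at $f$. Any lifting $\pi$ of $\psi'$ satisfies $\pi(d)+\psi'(w-f-d)\geqslant1$ for all $w\in\mathbb Z^N$. Therefore

$$\pi(d)\geqslant1-\varphi(-f-d)\geqslant\varphi(d).$$

In particular $\psi'\geqslant\varphi$. Since $B$ is bounded, $\varphi=\psi$ near the origin, so $\psi'=\psi$ and $B$ is maximal. Finally, $\varphi$ is a lifting that lies below every lifting. □

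For part (i) we adapt the induction of Averkov et al. (2018, Theorem 3), keeping the simplices in the form (8). By the flatness theorem there is $\omega=\omega(n)\geqslant1$ such that, for every lattice-free convex body in $\mathbb R^m$ with $m\leqslant n$, some primitive integer linear form varies by at most $\omega$ on it. An affine map is called *integer* if all its coefficients are integers.

**Lemma 11.** *Let $1\leqslant m\leqslant n$, let $L\subset\mathbb R^m$ be a lattice-free convex body, and let $f\in\operatorname{int}L$ with $qf\in\mathbb Z^m$. Put $L_\alpha=f+\frac{\alpha}{nq\omega}(L-f)$. There are $N\leqslant m$, a bounded lattice-free set $B\subset\mathbb R^N$ of the form* (8), *and an integer affine map that sends $f$ into $\operatorname{int}B$ and $L_{2^{-m}}$ into $B$.*

*Proof.* We use induction on $m$. Let $u$ be given by the flatness theorem, so that $|u(x-f)|\leqslant\alpha/(nq)$ on $L_\alpha$. If $uf\notin\mathbb Z$, which is always the case for $m=1$, take $B=[0,1]$ and the map $ux-\lfloor uf\rfloor$.

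Otherwise $y_0(x)=u(x-f)$ is an integer affine function, and $H=\{x\mid y_0(x)=0\}$ is a lattice hyperplane. Apply induction to $L\cap H$ in unimodular coordinates on $H$. We obtain a simplex $B'$ and an integer affine map $y(x)$, which we extend to an integer affine map on $\mathbb R^m$. Scale the slacks of the at most $m$ inequalities of $B'$ by positive factors, so that they become affine functions $\beta_j$ with $\sum\beta_j=1$.

Let $\alpha=2^{1-m}$. Each $\beta_j(y(x))$ is nonnegative on $L_\alpha\cap H$, and $H$ meets $\operatorname{int}L_\alpha$. By separation, there are numbers $\kappa_j$ with

$$\beta_j(y(x))+\kappa_jy_0(x)\geqslant0\quad\text{for all }x\in L_\alpha.$$

Replacing $u$ by $-u$ if necessary, we may assume $\sum\kappa_j\geqslant0$. For some index $j$ we have $\beta_j(y(f))\geqslant1/n$. For this index, the left-hand side above is at least $1/(2n)\geqslant|y_0(x)|$ on $L_{\alpha/2}$. Increase this $\kappa_j$ by 1. All the inequalities still hold on $L_{\alpha/2}$, and now $\kappa=\sum\kappa_j\geqslant1$.

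The set

$$B=\{(y_0,y)\mid y_0\leqslant1,\ \ \beta_j(y)+\kappa_jy_0\geqslant0\text{ for all }j\}$$

has the form (8). It contains the image of $L_{\alpha/2}$, with the image of $f$ in its interior. Summing the inequalities indexed by $j$ gives $1+\kappa y_0\geqslant0$, so $-1\leqslant y_0\leqslant1$ on $B$. Thus $B$ is bounded. An interior integer point would have $y_0=0$ and $y\in\operatorname{int}B'$, so $B$ is lattice-free. □

*Proof of Theorem* 2. Take a feasible rational instance with $J'=\varnothing$ and $qf\in\mathbb Z^n$, and a rational $\theta$ with $0<\theta<\mathrm{opt}$. The polytope $C=\operatorname{conv}(\{f\}\cup\{f+\theta r^j\mid j\in J\})$ has no integer point. An integer affine map can be made linear by an integer translation of $B$, so such maps give pairs in $\mathcal U_N$.

(i) Choose a lattice-free convex body $L$ with $C\subset\operatorname{int}L$. Lemmas 10 and 11 give $(T,B)\in\mathcal U_n$ with $\psi(Tr^j)\leqslant2^nnq\omega/\theta$ for all $j$. Hence $\mathrm{opt}_n\geqslant\theta/(2^nnq\omega)$. Letting $\theta$ tend to $\mathrm{opt}$, we obtain $\rho(n,n,q)\leqslant2^nn\omega\,q$.

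(ii) By Cook, Coullard, and Turán (1987), the absence of integer points in a rational polytope in $\mathbb R^n$ has a Chvátal–Gomory proof of length $n^{O(n)}$, whatever the data. Thus there are $N\leqslant n^{O(n)}$ integer affine functions $y_1,\dots,y_N$ of $x$ with two properties:

- $y_j<1$ at every point of $C$ where $y_1,\dots,y_{j-1}\leqslant0$;
- no point of $C$ has $y_1,\dots,y_N\leqslant0$.

By linear programming duality, there are $\lambda_{ji}\geqslant0$ and $\mu_i\geqslant0$ such that all inequalities in (8) hold strictly on the image of $C$. As $C$ is compact, we may take all $\mu_i>0$.

An interior integer point of the resulting set $B$ would satisfy $y_1\leqslant0$, then $y_2\leqslant0$, and so on, contradicting $\sum\mu_iy_i>0$. Likewise, a recession direction satisfies $y\leqslant0$ and $\sum\mu_iy_i\geqslant0$, so it is zero. By Lemma 10, $B$ is a unique-lifting set. All coefficients of its inequality (3) are smaller than $1/\theta$, so $\mathrm{opt}_N\geqslant\theta$. The bound on $N$ does not depend on $\theta$, and letting $\theta$ tend to $\mathrm{opt}$ completes the proof. □

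## References

Averkov, G., A. Basu. 2015. Lifting properties of maximal lattice-free polyhedra. *Math. Programming* **154** 81–111.

Averkov, G., A. Basu, J. Paat. 2018. Approximation of corner polyhedra with families of intersection cuts. *SIAM J. Optim.* **28**(1) 904–929. Numbering as in arXiv:1705.02015.

Averkov, G., C. Wagner, R. Weismantel. 2011. Maximal lattice-free polyhedra: Finiteness and an explicit description in dimension three. *Math. Oper. Res.* **36**(4) 721–742.

Awate, Y., G. Cornuéjols, B. Guenin, L. Tunçel. 2015. On the relative strength of families of intersection cuts arising from pairs of tableau constraints in mixed integer programs. *Math. Programming* **150** 459–489.

Balas, E., R. G. Jeroslow. 1980. Strengthening cuts for mixed integer programs. *Eur. J. Oper. Res.* **4**(4) 224–234.

Balodis, K., S. Ben-David, M. Göös, S. Jain, R. Kothari. 2021. Unambiguous DNFs and Alon–Saks–Seymour. *Proc. FOCS 2021*. arXiv:2102.08348.

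Basu, A., M. Campêlo, M. Conforti, G. Cornuéjols, G. Zambelli. 2013. Unique lifting of integer variables in minimal inequalities. *Math. Programming* **141** 561–576.

Basu, A., J. Paat. 2015. Operations that preserve the covering property of the lifting region. *SIAM J. Optim.* **25**(4) 2313–2333. Numbering as in arXiv:1410.1571.

Basu, A., S. Sankaranarayanan. 2019. Can cut-generating functions be good and efficient? *SIAM J. Optim.* **29**(2) 1190–1210.

Conforti, M., G. Cornuéjols, G. Zambelli. 2011. A geometric perspective on lifting. *Oper. Res.* **59**(3) 569–577.

Cook, W., C. R. Coullard, G. Turán. 1987. On the complexity of cutting-plane proofs. *Discrete Appl. Math.* **18**(1) 25–38.

Cook, W., R. Kannan, A. Schrijver. 1990. Chvátal closures for mixed integer programming problems. *Math. Programming* **47** 155–174.

Del Pia, A., R. Weismantel. 2012. On convergence in mixed integer programming. *Math. Programming* **135** 397–412.

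Dey, S. S., L. A. Wolsey. 2010. Two row mixed-integer cuts via lifting. *Math. Programming* **124** 143–174.

Johnson, E. L. 1974. On the group problem for mixed integer programming. *Math. Programming Stud.* **2** 137–179.

Lovász, L. 1989. Geometry of numbers and integer programming. M. Iri, K. Tanabe, eds. *Mathematical Programming: Recent Developments and Applications*. Kluwer, Dordrecht.

Lubin, M., J. P. Vielma, I. Zadik. 2022. Mixed-integer convex representability. *Math. Oper. Res.* **47**(1) 720–749.

Pabbaraju, C. 2026. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533.

Rosenbloom, M. Yu., M. A. Tsfasman. 1997. Codes for the $m$-metric. *Problems Inform. Transmission* **33**(1) 45–52.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley, Chichester.

Zaks, J., M. A. Perles, J. M. Wills. 1982. On lattice polytopes having interior lattice points. *Elem. Math.* **37** 44–46.
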